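# Near-minimum sets of transitivity constraints for clique partitioning with bounded positive degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard Integer Linear Programming (ILP) formulation of the Clique Partitioning Problem (CPP) has Θ(n³) transitivity constraints. Many can be deleted once one knows where the weights may be positive and where they vanish. We ask how many have to stay. A *pattern* consists of a graph G, on which weights are arbitrary, and a graph H, on which they are non-positive. All other weights are zero. We give a polynomial-time algorithm that selects, for any pattern, a set of transitivity constraints yielding the correct optimal value for all weights with that pattern. Its size is within a factor O(Δ³ log³⁰ n) of the smallest such set, where Δ is the maximum degree of G and H is unrestricted. The same guarantee holds for sets that must preserve the linear programming bound. When the pattern prescribes no zeros, we determine the minimum exactly for every G.

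**Keywords** Clique partitioning problem · Integer linear programming · Transitivity constraints · Oblivious routing

## 1 Introduction

In a Clique Partitioning Problem (CPP), every pair of n objects has a real weight, and the objects must be grouped so that the total weight inside the groups is as large as possible. In applications, much is known in advance about where the weights lie:

**Correlation clustering:** Only some pairs have been compared, and the others have weight zero.

**Community detection:** In modularity maximization, only the edges of the network can have positive weight.

**Image segmentation:** Neighboring pixels attract or repel each other, and selected distant pairs repel.

The formulation of Grötschel and Wakabayashi [8] ignores this information and has Θ(n³) transitivity constraints. Dinh and Thai [6], Miyauchi and Sukegawa [12], and Miyauchi et al. [13] used signs to delete constraints. Koshimura et al. [10] deleted more by viewing transitivity as reachability. Sukegawa [16] recently gave a rule based on magnitudes and asked for criteria that use global structure.

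Each of these works gives a sufficient set of constraints. They leave open how far it is from a *smallest* sufficient set, and whether a nearly smallest set can be found.

In this paper, we address both questions for formulations that depend on which pairs may be positive and which may be nonzero. This class contains all the formulations of [10, 12, 13]. Suppose each vertex lies in at most Δ possibly positive pairs. Our main result, Theorem 3, constructs in polynomial time a formulation within a factor O(Δ³ log³⁰ n) of the smallest one **for the given pattern**. For bounded Δ, no rule in this class can therefore improve on it by more than a polylogarithmic factor on any pattern. The formulations of [10] can exceed the minimum by a polynomial factor even for Δ = 4 (Example 1).

We also find the exact minimum, for all degrees, when no zeros are prescribed (Theorem 1). Our lower bounds concern subsets of the transitivity constraints. They do not cover other inequalities or rules that use the magnitudes of the weights.

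## 2 Model

Let V = {1, …, n}. The variable x_{ab} is 1 when a and b share a cluster, and the objective is to maximize Σ w_{ab}x_{ab}. We work with d_{ab} = 1 − x_{ab} and put d_{aa} = 0. For distinct a, b, c, the transitivity constraint (a,b,c), which is the same as (c,b,a), reads

$$d_{ac}\le d_{ab}+d_{bc}.$$

For a path Q, let d(Q) be the sum of d over its edges.

A **pattern** is a pair (G,H) of edge-disjoint graphs on V. Weights *conform* to it if they are non-positive on H and zero outside G ∪ H. Weights on G may have either sign.

We treat two **modes** together. In the *integer mode* the variables range over {0,1}, and in the *LP mode* over [0,1]. A set S of transitivity constraints is **exact** if, for all conforming weights, optimizing subject to S gives the same value as optimizing subject to all transitivity constraints. Let opt(G,H) be the minimum size of an exact set. Every statement below applies to either fixed mode.

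## 3 Existing concise ILP formulations

Let G be the graph of positive pairs. For each pair {a,c}, the formulation RP* [13] keeps (a,b,c) whenever b is a neighbor of a or of c in G. The formulation CP* [10] uses the neighbors of only one of the two ends, and ACP* [10] chooses the end of smaller degree. The versions RP [12], CP and ACP [10] do the same with non-negative pairs. All six are exact for (G,H) for every H, as the proof of Theorem 1 shows.

A second approach exploits zeros. Nguyen et al. [14] use O(nm) constraints for graphs with m edges. For equality logic, Bryant and Velev [4] keep the triangles of a chordal completion, and Meir and Strichman [11] refine this using polarities.

The closest guarantee to ours that we know is due to Agrawal, Klein and Ravi [1]. They approximate the smallest chordal completion of a bounded-degree graph within a polylogarithmic factor. An exact set need not come from a chordal graph, so their lower bounds do not apply here.

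## 4 New concise ILP formulations

### 4.1 Overview of the main idea

Call a path **relevant** if it lies in G, has at least two edges, and its ends are adjacent in G ∪ H.

Suppose that some triples of distinct positions in 0, …, N are *allowed*. The **derived** pairs are generated by two rules:

- Consecutive positions form a derived pair.
- If {i,j} and {j,l} are derived and (i,j,l) is allowed, then {i,l} is derived. In the LP mode we also require j to lie between i and l.

We say that S *derives* a path v₀, …, v_N if {0,N} is derived when the allowed triples are those with (v_i,v_j,v_l) ∈ S. The next lemma combines the reachability argument of [10, 12] with the cycle inequalities of [5].

**Lemma 1** *The following are equivalent:*

1. *S is exact.*
2. *S derives every relevant path.*
3. *Every d feasible for S satisfies d_{uv} ≤ d(P) for every relevant u–v path P.*

**Proof** (1 ⇒ 2) Suppose that S does not derive the relevant path P = v₀, …, v_N from u to v. Put weight 1 on its edges, −1 on uv, and 0 elsewhere. The objective is N − 1 + d_{uv} − d(P), which is at most N − 1 in the full formulation.

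In the integer mode, put d = 0 on derived pairs and d = 1 elsewhere. This is feasible for S.

In the LP mode, give {v_i,v_j} the value |i−j|/(N+1) if it is derived, and (|i−j|+1)/(N+1) otherwise. Give all other pairs the value 1. A constraint with a vertex outside P has right-hand side at least 1. A constraint (v_i,v_j,v_l) of S holds by the derivation rule if j is between i and l. Otherwise it holds because |i−j| + |j−l| ≥ |i−l| + 2.

In both modes d_{uv} > d(P), so S is not exact.

(2 ⇒ 3) Use induction along the derivation. In the integer mode only the case d(P) = 0 needs to be considered.

(3 ⇒ 1) Given a feasible d, let d′ be the shortest-path distance in G with lengths d, truncated at 1. It satisfies all transitivity constraints and is integral if d is. Moreover, d′ = d on G and d′ ≥ d on H, so its objective value is no smaller. □

Thus a set that is exact in the LP mode is also exact in the integer mode. The last step of the proof recovers an optimal partition, like the post-processing of [13].

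**Example 1** Let G be the √n × √n grid, and let H be any set of at most n^{3/2} other pairs. The six formulations of Section 3 have Ω(n²) constraints.

Following the idea of planar distance oracles [7], let U consist of every r-th row and column, where r = ⌈n^{1/4}⌉. Call the components of G − U cells. Keep:

- (s,a,b) and (s,b,a), for s ∈ U and every edge ab of G;
- the same constraints for s ∉ U and every edge ab of G inside the cell of s;
- (u,s,v), for uv ∈ G ∪ H, u ∉ U, and s ∈ U adjacent to the cell of u.

A relevant path from u is derived edge by edge if u ∈ U or if it stays in one cell. Otherwise it can be split at its first vertex in U. Hence opt(G,H) = O(n²/r + nr² + n^{3/2}r) = O(n^{7/4}).

To find such savings in general, we take a hierarchy of subsets of V and group the constraints into *blocks*. Every relevant path, however long, splits into O(log n) segments described by one of polynomially many *itineraries*. It suffices to buy enough blocks for every itinerary, which is a tractable covering problem.

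For the lower bound, we follow each itinerary by a random walk in G. Any exact set must derive this walk, and doing so costs it nearly as much as buying the blocks.

### 4.2 SEP(G)

Let κ(u,v) be the maximum number of internally disjoint u–v paths in G − uv. For each pair {u,v}, choose a minimum vertex set separating u from v in G − uv, and keep (u,b,v) for every b in it. Call the result SEP(G). The use of separators goes back to the sparse metric of Dinh and Thai [6].

**Theorem 1** *If G ∪ H is complete, then SEP(G) is a smallest exact set, and*

$$\operatorname{opt}(G,H)=\sum_{u<v}\kappa(u,v).$$

**Proof** Every u–v path with at least two edges meets the chosen separator. Splitting there derives the path, by induction on its length. This argument works for any separators, including the neighborhoods used in Section 3.

Conversely, the last step in deriving such a path uses a constraint (u,b,v) with b in its interior. So in an exact set, the middle vertices of the constraints with ends u and v separate u from v in G − uv. By Menger's theorem the minimum size of such a separator is κ(u,v). □

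**Corollary 1** *Put each pair in G independently with a fixed probability ρ ∈ (0,1), and in H otherwise. With high probability, opt(G,H) = (1+o(1))ρn³/2.*

**Proof** With high probability, all degrees are (1+o(1))ρn, and any two disjoint sets of size C log n are joined by an edge, for a suitable C = C(ρ). Use the common neighbors of u and v and a maximal matching between their other neighbors. This gives κ(u,v) = (1+o(1))ρn for all pairs. □

This matches the size of CP computed in [10]. In this random model, CP is therefore asymptotically a smallest exact set.

### 4.3 HCP(G,H)

We now define a hierarchical formulation for arbitrary patterns.

First delete the edges of H that join different components of G, and then the bridges of G that separate no pair of H. The relevant paths do not change. By Lemma 1, the components of G can be treated separately. We therefore assume that G is connected, that n ≥ 2, and that every edge of G lies on a relevant path.

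For X ⊆ V, let δ(X) be the set of edges of G leaving X. The *boundary* ∂X is the set of their ends in X. We use the following theorem of Räcke [15], made algorithmic in [3, 9].

**Fact** *One can compute in polynomial time a rooted tree of height O(log n) whose nodes are subsets of V. The root is V, the leaves are the singletons, and the children of each node partition it. Suppose a multicommodity demand sends at most |δ(X)| in total between X and V∖X, for every node X. Then it can be routed fractionally in G with load at most α = O(log⁴ n) on each edge.*

We may assume that only the root equals V. Directly above each non-root node, insert a *copy* of it having that node as its only child. Write û for the copy of the leaf {u}. A node counts as its own ancestor and descendant. Choose h = O(log n) bounding both the number of nodes on a root–leaf path and the number of powers of two in [1, 2n²].

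**Pieces.** The *width* β(Y) of a non-root node is |δ(Y)| rounded up to a power of two. For a *scale* θ ∈ {1,2,4,…}, put

$$f_\theta(Y)=\min\{\beta(Y),\ \beta(Y)^2/\theta\}.$$

For an internal node X, let k_θ(X) be the minimum of Σ f_θ(Y) over all partitions of X into proper descendants Y. Put k_θ = ∞ at leaves. Then

$$k_\theta(X)=\sum_{Y\text{ child of }X}\min\{f_\theta(Y),k_\theta(Y)\}.\tag{1}$$

As θ grows, k_θ(X) is non-increasing and θk_θ(X) is non-decreasing.

A non-root node Y is **θ-tight** if f_θ(Y) ≤ k_θ(Y). The **θ-pieces** of X are its topmost θ-tight proper descendants. By (1), they attain the minimum defining k_θ(X). A θ-piece is *heavy* if its width is at least θ, and *light* otherwise. Let D(X,θ) be the union of the boundaries of the heavy θ-pieces. Then |D(X,θ)| ≤ k_θ(X).

**Stations.** A *station* is a pair O = (X,θ) with X internal and θ ≤ k_θ(X). Its *size* is k = k_θ(X). Every (X,1) with X internal is a station, and so is (X,θ) whenever D(X,θ) ≠ ∅. Since k₁(X) ≤ 2n², each node has at most h stations.

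The **portals** of O are the vertices of D(X,θ), of D(X,2θ), and of ∂X′ for every non-root ancestor X′ of X with β(X′) ≤ k. There are at most 3hk portals.

The **links** of O are the following pairs of distinct vertices:

- edges of G between different 2θ-pieces of X;
- pairs within the boundary of one light 2θ-piece;
- pairs {a,z} with a ∈ D(X,θ) and z ∈ ∂X′, where X′ is a non-root ancestor of X with β(X′) ≤ θ.

The first two kinds number at most 2θk_{2θ}(X) together. So there are at most 3hθk links.

**Blocks.** Let O, O′, O″ be stations of sizes k, k′, k″, and let θ′ be the scale of O′.

- The *product block* [O,O′,O″] has price kk′k″. Its triples consist of one portal of each station.
- The *fan block* [O;O′] has price kθ′k′. Its triples consist of a portal of O and a link of O′.

A block contains all three constraints on each of its triples of distinct vertices. Its number of constraints is thus O(h³) times its price. The blocks [O;O] are the **base blocks**.

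**Itineraries.** A sequence of stations is *ascending* if each step either doubles the scale or replaces the node by its parent. An *itinerary* for uv ∈ G ∪ H is a sequence of stations O₁, …, O_t with O₁ = (û,1) and O_t = (v̂,1), such that O₁, …, O_r and O_t, …, O_r are both ascending for some r. We have t ≤ 4h, and each pair has at most 16^h itineraries.

Consider positions 0, …, t, and say that index j *touches* positions j − 1 and j. Given three distinct positions, choose for each an index in {1, …, t} that touches it.

- If the chosen indices i, j, l are distinct, the choice yields [O_i,O_j,O_l].
- If j is chosen twice and l once, it yields [O_l;O_j].

These are the *blocks of the itinerary*. The total number of choices is at most $\binom{2t}{3}<100h^3$.

Given a family 𝓕 of blocks, allow a triple of positions, in any order, if some choice for it yields a block of 𝓕. We say that 𝓕 **supports** the itinerary if {0,t} is then derived. This can be tested in polynomial time, and it holds if 𝓕 contains all blocks of the itinerary.

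**Selection.** We use the covering method of Bar-Yehuda and Even [2].

1. Start with 𝓕 equal to the base blocks. Give every other block a residual equal to its price.
2. While some itinerary is unsupported, consider its blocks outside 𝓕. Subtract their smallest residual from each of their residuals, and add to 𝓕 one whose residual is now zero.

Let **HCP(G,H)** be the set of constraints in the final blocks. There are polynomially many blocks and itineraries, so the construction takes polynomial time.

### 4.4 Exactness of HCP(G,H)

We first relate the pieces at different scales.

**Lemma 2** *Let X be an internal node.*

*(a) Every vertex of D(X,θ) lies on the boundary of its 2θ-piece.*

*(b) If θ′ ≥ 2θ, every vertex of D(X,θ′) lies in a heavy 2θ-piece.*

**Proof** (a) Let a ∈ ∂Y for a heavy θ-piece Y, and let Y′ be the 2θ-piece containing a. The claim is clear if Y′ is a descendant of Y. Otherwise Y′ is not θ-tight and has Y as a θ-piece, so

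$$\beta(Y')\ge f_\theta(Y')>k_\theta(Y')\ge\beta(Y)\ge\theta.$$

Thus β(Y′) ≥ 2θ and f_{2θ}(Y′) = β(Y′) > k_{2θ}(Y′), a contradiction.

(b) A heavy θ′-piece Y satisfies β(Y) ≤ k_{θ′}(Y) ≤ k_{2θ}(Y). Hence it is a descendant of a 2θ-piece Y′. If Y′ were light, then Y′ ≠ Y and β(Y′)² ≤ 2θk_{2θ}(Y′) ≤ θ′k_{θ′}(Y′). So Y′ would be θ′-tight, although Y is topmost. □

Fix d feasible for HCP(G,H). A station O **carries** a path of G if both ends are portals of O and the path splits into subpaths Q′, each joining the ends of a link ab of O and satisfying d_{ab} ≤ d(Q′). In particular, O carries a one-vertex path at any of its portals.

Suppose that O carries a path Q from a to a′ and that [O′;O] ∈ 𝓕. Summing over the links gives

$$|d_{sa}-d_{sa'}|\le d(Q)\quad\text{for every portal }s\text{ of }O'.\tag{2}$$

This always applies with O′ = O. In particular, d_{aa′} ≤ d(Q).

**Lemma 3** *Let O = (X,θ) be a station, and let Q be a path inside X. Suppose its ends are portals of O lying on boundaries of 2θ-pieces, and no vertex except possibly the last is in D(X,2θ). Then O carries Q.*

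**Proof** We use induction on the height of X, and may assume that Q has an edge. It starts in a light 2θ-piece and can enter a heavy one only at its last vertex. So it splits into edges between pieces and subpaths Q′ that join two boundary vertices a, b of a light piece Y inside Y. It remains to show d_{ab} ≤ d(Q′).

Let η be the largest scale for which (Y,η) is a station. Then k_{2η}(Y) < 2η, so all 2η-pieces Y′ of Y are light. Since Y is a light 2θ-piece,

$$\beta(Y)^2\le2\theta k_{2\theta}(Y)\le\sum_{Y'}\beta(Y')^2=2\eta k_{2\eta}(Y)<4\eta^2.$$

Therefore β(Y) ≤ η ≤ k_η(Y), and a, b are portals of (Y,η). They lie on the boundaries of their pieces, and D(Y,2η) is empty. By induction (Y,η) carries Q′, and (2) gives the claim. □

A **state** is a triple (X,θ,a) with a ∈ D(X,θ). Suppose that X is not the root, that X⁺ is its parent, and that a path starting at a meets ∂X. We define a **move** along that path.

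- If X is not θ-tight, stay at a and pass to (X⁺,θ,a). This is a state because the θ-pieces of X are θ-pieces of X⁺.
- If X is θ-tight, advance to the first vertex a′ in D(X,2θ) ∪ ∂X. If a′ ∈ ∂X, pass to (X⁺, min{θ,β(X)}, a′). Otherwise pass to (X,2θ,a′).

In the second case β(X) ≤ k_θ(X), either by tightness or because β(X) < θ. Thus ∂X consists of portals of (X,θ), and X is a heavy piece of X⁺ at scale min{θ,β(X)}. So every move ends in a state. By Lemmas 2(a) and 3, the station (X,θ) carries the segment traversed.

A move can decrease the scale. The next lemma lets us avoid this.

**Lemma 4** *Let (X,θ,a) be a state. Let X′ be a non-root ancestor of X of width θ, and suppose all nodes from X to X′ have width at least θ. Let Q be a path from a whose last vertex z is its only vertex in ∂X′. Then (X,θ) carries Q.*

**Proof** Let Y be a node from X to X′. Any final portion of Q that starts in Y meets ∂Y, because it either leaves Y or ends in Y ∩ ∂X′. So we can make moves until we pass above X′.

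All scales encountered are at least θ. Hence z is a portal of every station that carries one of these segments. Also, X′ is tight at each scale at which we visit it, so the last move ends at z. Summing (2) with s = z gives d_{az} ≤ d(Q). Finally, either a = z or {a,z} is a link of (X,θ). □

**Lemma 5** *For every relevant u–v path P, there are an itinerary O₁, …, O_t and vertices u = y₀, y₁, …, y_t = v, in order on P and possibly repeated, such that O_j carries P[y_{j−1},y_j] for every j.*

**Proof** Let Z be the lowest node containing P. Start from the state (û,1,u). While the current state (X,θ,a) has X ≠ Z, we maintain two conditions:

- P[u,a] lies in X;
- every node from X up to Z, excluding Z, has width at least θ.

Since P is not contained in X, its remaining part meets ∂X. If all the widths just mentioned exceed θ, make a move. The scale does not decrease, and both conditions persist.

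Otherwise choose one of these nodes X′ of width θ, and advance to the first vertex z in ∂X′. By Lemma 4, (X,θ) carries this segment. By (1), each node Y above X up to and including X′ has k_θ(Y) ≥ θ. So (Y,θ) is a station, and it carries the one-vertex path at z. Append these stations. Since X′ is a heavy θ-piece of its parent, we can continue from that parent with scale θ and vertex z.

Proceed in the same way from v. We reach states (Z,θ,a) and (Z,θ′,c). The vertex a precedes c on P, because P is not contained in a child of Z.

Assume θ ≤ θ′, exchanging the two sides whenever necessary. If P[a,c] meets D(Z,2θ), advance a to the first such vertex, double θ, and repeat. The segment is carried by (Z,θ), by Lemmas 2(a) and 3.

Otherwise P[a,c] enters no heavy 2θ-piece, so θ′ = θ by Lemma 2(b). Then (Z,θ) carries P[a,c], again by Lemmas 2(a) and 3. The stations used form an itinerary. □

**Theorem 2** *HCP(G,H) is exact.*

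**Proof** We verify condition 3 of Lemma 1 for a relevant path P. In the integer mode we may assume d(P) = 0. Take the itinerary of Lemma 5, which 𝓕 supports. Write d(i,l) for the value of d on {y_i,y_l}, and put L(i,l) = d(P[y_i,y_l]).

We claim that d(i,l) ≤ L(i,l) for every derived pair. For consecutive positions this follows from (2). Otherwise, let {i,l} be derived from {i,j} and {j,l}.

- A product block gives d(i,l) ≤ d(i,j) + d(j,l).
- For a fan block, the repeated index touches j and one other position, say i. Then (2) gives d(i,l) ≤ L(i,j) + d(j,l).

By induction, d(i,l) ≤ L(i,j) + L(j,l). This equals L(i,l), because j is between i and l in the LP mode, and all lengths vanish in the integer mode. The pair {0,t} gives d_{uv} ≤ d(P). □

## 5 Comparison with the smallest formulation

### 5.1 Random walks along the hierarchy

The next lemma is a form of the oblivious routing scheme of [15].

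**Lemma 6** *There are probability distributions π_X on the nodes X, viewed as vertex sets, with the following property. For each non-root node Y there is a random path R_Y in G whose ends are independent with laws π_Y and π_{Y⁺}. Writing r_Y(a) = Pr[a ∈ R_Y], we have*

$$\sum_Y\beta(Y)r_Y(a)\le6h\alpha\Delta\quad\text{for all }a\in V.$$

**Proof** At a leaf, take the point mass. For internal X and a ∈ X, let ω_X(a) count the edges at a that leave the child of X containing a. Let π_X be proportional to ω_X. The total mass ω_X(X) is the sum of |δ(Y)| over the children Y, which is at least |δ(X)|. Also, ω_X(Z) ≤ |δ(Z)| for every proper descendant Z.

For each non-root Y, create the demand |δ(Y)| · π_Y ⊗ π_{Y⁺}. It can cross the cut of a node Z only if Y⁺ is a proper ancestor X of Z. For fixed X, the demands whose π_X-end lies in Z total ω_X(Z) ≤ |δ(Z)|. Those whose other end lies in Z come from one child Y, and total |δ(Y)|π_Y(Z) ≤ |δ(Z)|.

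By the Fact, all demands can be routed with edge load at most 2hα. Let R_Y be a random flow path of the demand of Y. The one-v�ertex paths at a have total weight at most Σ_{X∋a} ω_X(a) ≤ hΔ, and the other paths through a have weight at most 2hαΔ. Finally, β(Y) ≤ 2|δ(Y)|. □

Let λ_X(a) be the sum of β(Y)r_Y(a) over the non-root descendants Y of X. Then

$$\sum_X\lambda_X(a)\le6h^2\alpha\Delta.\tag{3}$$

To **lift** a walk in the tree, draw an independent vertex from π_X at each visit to a node X. Join consecutive vertices by the corresponding R_Y or its reverse, conditioned on those ends. Each traversal of the tree edge above Y then has the law of R_Y, up to reversal.

For each station O = (X,θ) of size k, there is a probability distribution μ_O on X such that every proper descendant Y satisfies

$$\mu_O(Y)\le\frac{f_\theta(Y)}k=\min\left\{\frac{\beta(Y)}k,\frac{\beta(Y)^2}{\theta k}\right\}.\tag{4}$$

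Indeed, by (1), mass k can be passed down from X so that each proper descendant Y receives at most min{f_θ(Y),k_θ(Y)}. The two bounds in (4) will account for the prices of the two kinds of blocks.

### 5.2 Blocks paid for by an exact set

Fix an arbitrary exact set S. Let Ŝ consist of all ordered triples, with repetition permitted, whose entries all belong to one constraint of S. Then |Ŝ| ≤ 27|S|.

Both ends of every edge ab of G belong to a common constraint of S. Otherwise, on a relevant path through ab, no other pair with one vertex on each side of ab could be derived. Hence Ŝ contains every triple with entries in {a,b}.

**Lemma 7** *Let v₀, …, v_N, with N ≥ 1, be a walk in G in which consecutive vertices may be equal. Suppose its ends are equal or adjacent in G ∪ H. Then {0,N} is derived if the triples with (v_i,v_j,v_l) ∈ Ŝ are allowed.*

**Proof** We use induction on N, the case N = 1 being trivial. If no vertex repeats, apply Lemma 1. If v₀ = v_N, then {0,N−1} is derived by induction, and (0,N−1,N) is allowed.

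Otherwise, after reversing the walk if necessary, v_i = v_j for some i < j < N. The pair {i,j} is derived by induction, and hence so is {i,j+1}. Delete positions i+1, …, j and apply induction to the remaining walk. □

Define

$$\sigma(X,X',X'')=\sum_{(a,b,c)\in\hat S}\lambda_X(a)\lambda_{X'}(b)\lambda_{X''}(c).$$

If O, O′, O″ have nodes X, X′, X″, the *score* of [O,O′,O″] is σ(X,X′,X″), and that of [O;O′] is σ(X,X′,X′). Call a block **paid** if its price is at most 1600h³ times its score.

At most 2h³ blocks correspond to any ordered triple of nodes. By (3), the total price M of the paid blocks therefore satisfies

$$M\le1600h^3\cdot2h^3\cdot27|S|\,(6h^2\alpha\Delta)^3=O(h^{12}\alpha^3\Delta^3|S|).\tag{5}$$

**Lemma 8** *The paid blocks support every itinerary, and every base block is paid.*

**Proof** Consider an itinerary for uv, with stations O_j = (X_j,θ_j) of sizes k_j. Draw independent vertices p_j from μ_{O_j}.

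*The walk.* For 1 ≤ j < t, take the tree walk from the leaf p_j up to X_j, then to X_{j+1}, and down to the leaf p_{j+1}. Let W_j be its lift. Let W₀ be the lift from û to its leaf, and W_t the lift from the leaf v to v̂. Draw these lifts independently given the p_j. Their concatenation is a u–v walk. We list the shared end of consecutive portions twice, so that the portions occupy disjoint positions.

For 1 ≤ j < t, divide W_j into two *halves*. The upward part belongs to index j, and the downward part to index j + 1. If X_j ≠ X_{j+1}, we must also assign the connecting path R_Y, where Y is the lower of the two nodes. One of these two nodes is a copy with the same vertex set as Y, so its station has size at most β(Y) by (1). Assign R_Y to the half of that station. The portions W₀ and W_t are single halves, belonging to indices 1 and t.

Choosing one half from each of three different portions is now the same as choosing touching indices for three positions. It therefore determines a block of the itinerary. Call the choice *hit* if Ŝ contains a triple with one entry in each chosen half.

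*The probability of a hit.* Fix an index j and drop it from the notation. Conditional on p₁, …, p_t, a half belonging to j contains a vertex a with probability at most

$$g(a,p)=\frac{\lambda_X(a)}k+\sum_{Y\ni p}r_Y(a).$$

Here Y ranges over proper descendants of X, and the first term accounts for a possible connecting path.

By (4), the sum has expectation at most λ_X(a)/k. Any two descendants are nested or disjoint, so (4) also gives μ_O(Y ∩ Y′) ≤ β(Y)β(Y′)/(θk). Using θ ≤ k, we obtain

$$\mathbb E\,g(a,p)\le\frac{2\lambda_X(a)}k,$$

$$\mathbb E[g(a,p)g(b,p)]\le\Big(\frac1{\theta k}+\frac3{k^2}\Big)\lambda_X(a)\lambda_X(b)\le\frac{4\lambda_X(a)\lambda_X(b)}{\theta k}.$$

Different portions are conditionally independent, and the p_j are independent. For a product block, use the first estimate three times. For a fan block, use each estimate once. Summing over Ŝ gives

$$\Pr[\text{the choice is hit}]\le8\cdot\frac{\text{score}}{\text{price}}.\tag{6}$$

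For an unpaid block this is less than 1/(200h³). There are fewer than 100h³ choices. Hence there is an outcome in which every hit choice has a paid block.

*The derivation.* Apply Lemma 7 to the walk in this outcome, and map each position to the number of its portion. We claim that every derived pair maps either to a single number or to a pair derived by the paid blocks.

This holds for consecutive positions. If two positions of a derivation step lie in one portion, the image of its conclusion is a single number or the image of a premise. If the three positions lie in different portions, their halves form a hit choice, so the image of the step is allowed. The map preserves order, as the LP mode requires. This proves the claim, and {0,t} is derived.

*Base blocks.* Let O = (X,θ) have size k. Draw p₁, p₂, p₃ independently from μ_O. Independently lift the tree walks from p₁ to p₂, from p₂ to p₃, and from p₃ to p₁, each going through X. Split each lift into halves at X.

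Lemma 7 applies to the resulting closed walk. The first derived pair that joins the first and third portions must use a position in the second. So one of the eight choices of halves is always hit. Since k³ ≥ θk², the estimate (6) gives

$$1\le 64\,\sigma(X,X,X)/(\theta k^2).$$

Thus [O;O] is paid. □

### 5.3 Number of constraints

We can now prove the main result.

**Theorem 3** *Let (G,H) be any pattern on n vertices, and let Δ be the maximum degree of G. In either mode, HCP(G,H) is exact, is computable in polynomial time, and satisfies*

$$|\mathrm{HCP}(G,H)|=O(\Delta^3\log^{30}n)\cdot\operatorname{opt}(G,H).$$

**Proof** Only the size bound remains. Let S be a smallest exact set. By Lemma 8, the base blocks have total price at most M.

Let ε₁, ε₂, … be the amounts subtracted in the rounds of the selection. Each round affects at least one paid block. Otherwise all paid blocks of its itinerary would already be in 𝓕, and the itinerary would be supported. Residuals stay non-negative, so Σ ε_i ≤ M.

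Each round affects fewer than 100h³ blocks, and a block is added only after its whole price has been subtracted. The final family therefore has price at most (100h³ + 1)M, and contains O(h⁶M) constraints. By (5), this is O(h¹⁸α³Δ³|S|) = O(Δ³ log³⁰ n)|S|. □

When only the support of the weights is known, the minimum is described by an explicit sum.

**Corollary 2** *Let G be connected and bridgeless with n ≥ 3, and let T be the sum of θk_θ(X)² over all stations (X,θ). Then*

$$\Omega\!\left(\frac{T}{\Delta^3\log^{24}n}\right)\le\operatorname{opt}(G,\varnothing)\le O(T\log^3n).$$

**Proof** The number T is the total price of the base blocks. The lower bound follows from Lemma 8 and (5).

For the upper bound, we show that the base blocks alone are exact. Take a cycle and the lowest node X containing it. The cycle meets D(X,1). Let θ be the largest scale for which it meets D(X,θ), say at s.

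By Lemma 2(a), the cycle splits, starting at s, into edges between 2θ-pieces and subpaths through light 2θ-pieces. The base block of (X,θ) triangulates the resulting polygon of links by a fan from s. The induction in Lemma 3 similarly triangulates each of these subpaths together with its link. All three constraints of every triangle are present, so each edge of the cycle is derived from the rest. Lemma 1 applies. □

## 6 Conclusions

We compared concise formulations with the smallest exact set for the same pattern. Without prescribed zeros, the minimum is a sum of local connectivities. With arbitrary zeros and arbitrary non-positive pairs, it can be attained within a factor O(Δ³ log³⁰ n) in polynomial time. The exponent of the logarithm has not been optimized, and we make no claim about solver running times.

Three questions remain open:

1. Is the dependence on Δ necessary?
2. What is the minimum when the weights on G are promised to be positive, rather than merely allowed to be? Cycles of G then need not be derived, and the proof of Lemma 7 no longer applies.
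3. Do the lower bounds in the LP mode hold, pattern by pattern, for linear programs with arbitrary auxiliary variables?
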